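\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}

\begin{document}

\title{Short Proofs of Exponential Inequalities for Sample Second Moment
Matrices and Random Fourier Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give self-contained proofs of two results of Gr\"ochenig, P\"otscher and
Rauhut. The first is their exponential inequality for $n^{-1}U^*U$, where $U$
is a random $n\times D$ matrix with independent rows. It follows from one
application of Jensen's inequality, with the prefactor $4D^2$ reduced to $2$.
The second is their $D\ln D$ sampling theorem for trigonometric polynomials.
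It follows, with a better constant, by leaving out one sample and using the
moment inequality $m_im_j\le m_{i+j}$. No set partitions, Golden--Thompson
inequality, Lieb concavity or exchangeable pairs are needed.
\end{abstract}

\section{Introduction}

Stack $n$ independent random vectors from $\mathbb{C}^D$ as the rows of a
matrix $U$. Gr\"ochenig, P\"otscher and Rauhut \cite{GPR} bounded the
probability that $n^{-1}U^*U$ is far from its mean in operator norm, and
thereby controlled its condition number. Their main result
\cite[Theorem 3.1]{GPR} and its extension to rows with different distributions
\cite[Theorem 3.6]{GPR} require only moment bounds for products of entries.
A second, harder result \cite[Theorem 4.1]{GPR} concerns their motivating
problem: of the order of $D\ln D$ random samples determine a trigonometric
polynomial with $D$ given frequencies in a stable way.

We reprove all three statements under the original hypotheses and with
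stronger conclusions.

(i) For general matrices (Section~\ref{sec:general}) we add one convexity step
to the proof of the scalar Bernstein inequality. This step replaces Schur's
test and all the union bounds of \cite{GPR}. The original proof is already
short once Bernstein's inequality is granted, so the saving in length is
modest, but the bound improves by a factor $2D^2$.

(ii) For Fourier matrices (Section~\ref{sec:fourier}) the saving is larger.
Each sample contributes a matrix of rank one, so the matrix products that
occur factor into scalars. A known scalar argument then works without change.

The sampling problem was studied by Bass and Gr\"ochenig \cite{BG}, and the
order $D\ln D$ for sums of rank-one matrices goes back to Rudelson \cite{Ru}.
The proof in \cite{GPR} uses the combinatorial moment estimates of Rauhut
\cite{Ra}. Today one would quote the matrix Chernoff inequality of Ahlswede
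and Winter \cite{AW} or Tropp \cite{Tr12}, as is done in \cite{CDL}, or the
inequality of Mackey, Jordan, Chen, Farrell and Tropp \cite{MJCFT}. Our
contribution is the proofs: the bounds in Theorems~\ref{thm:iid}
and~\ref{thm:fourier} also follow from known, heavier results.
Sections~\ref{sec:comp1} and~\ref{sec:comp2} make the comparison and identify
the borrowed ideas.

\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$
for the operator norm, $\Tr$ for the trace and $A^*$ for the adjoint of $A$.
The extreme eigenvalues of a hermitian matrix are $\lambda_{\min}$ and
$\lambda_{\max}$, and the condition number of a positive definite matrix is
$\lambda_{\max}/\lambda_{\min}$. The $t$-th row of $U$ is
$u_{t\cdot}=(u_{t1},\dots,u_{tD})$. We set $0^0=1$ and $\exp(-c/0)=0$ for
$c>0$.

\section{The Sampling Problem for Trigonometric Polynomials}

Fix a set $\Gamma\subset\mathbb{Z}^d$ of $D\ge1$ frequencies, and draw
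$x_1,\dots,x_n$ independently and uniformly from $[0,1]^d$. The
\emph{random Fourier matrix} $U$ has the entries
\begin{equation}\label{eq:U}
u_{tk}=e^{2\pi ik\cdot x_t},\qquad 1\le t\le n,\quad k\in\Gamma .
\end{equation}
It maps the coefficients of $f(x)=\sum_{k\in\Gamma}a_ke^{2\pi ik\cdot x}$ to
the samples $f(x_1),\dots,f(x_n)$. The stability of recovering $f$ is therefore
governed by the condition number of $U^*U$. The following is
\cite[Theorem 4.1]{GPR}.

\begin{Theorem}\label{thm:GPR}
Let $U$ be given by \eqref{eq:U}. Suppose that $0<\varepsilon<1$,
$0<\alpha<\varepsilon^2$, $\delta>0$ and
\begin{equation}\label{eq:cond}
\Big\lfloor\frac{\alpha n}{3D}\Big\rfloor\,
\ln\frac{\varepsilon^2}{\alpha}\ \ge\ \ln\frac{D}{\delta(1-\alpha)} .
\end{equation}
Then the event $\|n^{-1}U^*U-I\|<\varepsilon$ has probability at least
$1-\delta$. On this event the eigenvalues of $n^{-1}U^*U$ lie in
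$(1-\varepsilon,1+\varepsilon)$, and $U^*U$ has condition number at most
$(1+\varepsilon)/(1-\varepsilon)$.
\end{Theorem}

We prove it in Section~\ref{sec:fourier}. Besides the fact that the rows are
i.i.d., we shall use only that the exponentials are unimodular and
orthonormal, in the form
\begin{equation}\label{eq:iso}
\|u_{t\cdot}\|_2^2=D,\qquad \E[u_{t\cdot}^*u_{t\cdot}]=I .
\end{equation}

\section{Exponential Inequalities Under Moment Conditions}\label{sec:general}

In this section $U$ is any random matrix with independent, square integrable
rows. Put
\[
Q=\E[n^{-1}U^*U],\qquad H=U^*U-nQ,\qquad N=2D^2 .
\]
List the real and imaginary parts of the $D^2$ variables
$\overline{u_{tk}}u_{tj}-\E[\overline{u_{tk}}u_{tj}]$ as
$X_{t1},\dots,X_{tN}$, in the same order for every $t$. Then
\[
Y_\nu=\sum_{t=1}^nX_{t\nu},\qquad 1\le\nu\le N,
\]
are the real and imaginary parts of the entries of $H$, and each is a sum of
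independent centered variables. We begin with identically distributed rows.

\subsection{Identically Distributed Rows}

The hypothesis is that, for some finite $M,v\ge0$,
\begin{equation}\label{eq:mom}
\E|X_{t\nu}|^\ell\le\tfrac12\,\ell!\,M^{\ell-2}v
\qquad\text{for all $t,\nu$ and all integers $\ell\ge2$.}
\end{equation}
This is \cite[(3.2)--(3.3)]{GPR}, with $v=\max_{k,j}v_{kj}$ as there.

\begin{Theorem}\label{thm:iid}
If $U$ has i.i.d.\ rows and \eqref{eq:mom} holds, then for all
$\varepsilon>0$
\begin{equation}\label{eq:iid}
\Prob\big(\|n^{-1}U^*U-Q\|\ge\varepsilon\big)\le
2\exp\left(-\frac{n\varepsilon^2}
{D^2\big(4v+2\sqrt2\,D^{-1}M\varepsilon\big)}\right).
\end{equation}
Outside the event in \eqref{eq:iid} we have
\begin{equation}\label{eq:eig}
\lambda_{\min}(Q)-\varepsilon<\lambda_{\min}(n^{-1}U^*U)\le
\lambda_{\max}(n^{-1}U^*U)<\lambda_{\max}(Q)+\varepsilon ,
\end{equation}
and, if $\varepsilon<\lambda_{\min}(Q)$, the condition number of $U^*U$ is at
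most $(\lambda_{\max}(Q)+\varepsilon)/(\lambda_{\min}(Q)-\varepsilon)$.
\end{Theorem}

Theorem 3.1 of \cite{GPR} is the same statement with $4D^2$ in place of the
prefactor $2$.

\begin{proof}
If $v=0$, then $H=0$ almost surely, so let $v>0$. Set
$x=n\varepsilon/\sqrt N$ and $s=x/(nv+Mx)$, so that $1-sM=snv/x>0$. Since
$e^y\le1+y+\sum_{\ell\ge2}|y|^\ell/\ell!$, condition \eqref{eq:mom} gives
\begin{equation}\label{eq:series}
\E e^{\pm sX_{t\nu}}\le1+\frac{s^2v}{2(1-sM)}=1+\frac{sx}{2n}.
\end{equation}
By independence, $\E\cosh(sY_\nu)\le e^{sx/2}$ for every $\nu$.

The function $y\mapsto\cosh(s\sqrt y)$ is increasing and convex on
$[0,\infty)$, because its power series has nonnegative coefficients. As
$\|H\|^2\le\Tr(H^*H)=\sum_\nu Y_\nu^2$, Jensen's inequality yields
\begin{equation}\label{eq:jensen}
\cosh\frac{s\|H\|}{\sqrt N}\le\frac1N\sum_{\nu=1}^N\cosh(sY_\nu).
\end{equation}
Hence, by Markov's inequality,
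\begin{equation}\label{eq:markov}
\Prob(\|H\|\ge n\varepsilon)\le\frac{e^{sx/2}}{\cosh(sx)}\le2e^{-sx/2}.
\end{equation}
Inserting $s$ and $x$ gives \eqref{eq:iid}. Outside this event the quadratic
forms of $n^{-1}U^*U$ and $Q$ differ by less than $\varepsilon$ at every unit
vector, which gives the remaining assertions.
\end{proof}

\begin{remark}\label{rem:real}
If $U$ is real, we may omit the imaginary parts and take $N=D^2$. The bound
becomes $2\exp\big(-n\varepsilon^2/(2D^2v+2DM\varepsilon)\big)$, which contains
\cite[Remark 3.3]{GPR}. For rows $\xi_t\cdot(1,\dots,1)$ with $\xi_t$ real,
\eqref{eq:jensen} is then an equality, and the bound is exactly Bernstein's
inequality for $\sum_t(\xi_t^2-\E\xi_t^2)$.
\end{remark}

\subsubsection{Comparison With Earlier Proofs}\label{sec:comp1}

The proof in \cite{GPR} applies Schur's test, takes union bounds over rows,
over columns and over real and imaginary parts, and then quotes Bernstein's
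inequality from \cite{Be}. Our steps \eqref{eq:series} and \eqref{eq:markov}
are just the classical proof of that quoted inequality. The entire passage
from scalars to matrices is the line \eqref{eq:jensen}.

The use of the hyperbolic cosine of a norm comes from Pinelis and Sakhanenko
\cite{PS}. Their Bernstein inequality in Hilbert space, applied with the
Frobenius norm, also leads to \eqref{eq:iid}. That route requires an estimate
of how the norm changes when a summand is added. Under the coordinatewise
hypothesis \eqref{eq:mom}, Jensen's inequality makes such an estimate
unnecessary.

\subsection{Rows With Different Distributions}

As in \cite[(3.21)--(3.22)]{GPR}, we now allow each variable its own finite
nonnegative constants:
\begin{equation}\label{eq:mom2}
\E|X_{t\nu}|^\ell\le\tfrac12\,\ell!\,M_{t\nu}^{\ell-2}v_{t\nu}
\qquad(\ell\ge2).
\end{equation}
Put $v_\nu=\sum_tv_{t\nu}$, $M_\nu=\max_tM_{t\nu}$ and
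\[
\psi_\nu=2\exp\left(-\frac{n\varepsilon^2}
{D^2\big(4n^{-1}v_\nu+2\sqrt2\,D^{-1}M_\nu\varepsilon\big)}\right).
\]
Theorem 3.6 of \cite{GPR} bounds the deviation probability by
$\Psi=\sum_\nu\psi_\nu$. Its cruder form arises by replacing $v_\nu$ and
$M_\nu$ with their maxima over $\nu$. We show that the largest term of the sum
suffices.

\begin{Theorem}\label{thm:noniid}
If $U$ has independent rows and \eqref{eq:mom2} holds, then for all
$\varepsilon>0$
\[
\Prob\big(\|n^{-1}U^*U-Q\|\ge\varepsilon\big)\le\max_\nu\psi_\nu .
\]
Outside this event, \eqref{eq:eig} and the condition number bound of
Theorem~\ref{thm:iid} hold.
\end{Theorem}

\begin{proof}
We may assume that some $v_\nu$ is positive. Keep $x=n\varepsilon/\sqrt N$ and
take $s=x/\max_\nu(v_\nu+M_\nu x)$. If $v_\nu=0$, then $Y_\nu=0$ almost surely.
Otherwise $1-sM_\nu\ge sv_\nu/x>0$, and as in \eqref{eq:series}
\[
\E e^{\pm sY_\nu}\le\prod_{t=1}^n
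\Big(1+\frac{s^2v_{t\nu}}{2(1-sM_\nu)}\Big)\le e^{sx/2}.
\]
Now \eqref{eq:jensen} and \eqref{eq:markov} apply unchanged, and
$2e^{-sx/2}=\max_\nu\psi_\nu$. The eigenvalue bounds follow as before.
\end{proof}

\section{The Sampling Problem Revisited}\label{sec:fourier}

For Fourier matrices Theorem~\ref{thm:iid} needs $n$ of order $D^2$. Using
\eqref{eq:iso} we reach the order $D\ln D$.

\begin{Theorem}\label{thm:fourier}
For the random Fourier matrix \eqref{eq:U} and $0<\varepsilon<1$,
\[
\Prob\big(\|n^{-1}U^*U-I\|\ge\varepsilon\big)\le
2D\exp\Big(-\frac{n\varepsilon^2}{3D}\Big).
\]
In particular, this probability is at most $\delta$ if
$n\ge3D\varepsilon^{-2}\ln(2D/\delta)$.
\end{Theorem}

Theorem~\ref{thm:GPR} follows for every admissible $\alpha$. It is trivial if
$\delta\ge1$, and also if $D=1$, since then $U^*U=n$. Otherwise $D/\delta\ge2$,
and \eqref{eq:cond} together with $\ln y\le y/e$ gives
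\[
\ln\frac{2D}{\delta}\le2\ln\frac D\delta
\le\frac{2\alpha n}{3D}\ln\frac{\varepsilon^2}{\alpha}
\le\frac2e\cdot\frac{n\varepsilon^2}{3D}\le\frac{n\varepsilon^2}{3D}.
\]
The assertions about eigenvalues and condition number follow as in
\eqref{eq:eig}, with $Q=I$.

\subsection{Proof of Theorem \ref{thm:fourier}}

The following lemma is the only place where we have to deal with products of
non-commuting matrices.

\begin{lemma}\label{lem}
For a hermitian matrix $A$, a unit vector $w$ and $s\ge0$,
\[
w^*e^{A+sww^*}w\le e^s\,w^*e^Aw .
\]
For $s\le0$ the reverse inequality holds.
\end{lemma}

\begin{proof}
Let $s\ge0$. Adding $cI$ to $A$ multiplies both sides by $e^c$, so we may
assume that $A$ is positive definite. By the spectral theorem, the numbers
$m_j=w^*A^jw$ are then the moments of a positive random variable $\xi$. They
satisfy Chebyshev's inequality $m_im_j\le m_{i+j}$, because
$\E[(\xi^i-\eta^i)(\xi^j-\eta^j)]\ge0$ for an independent copy $\eta$ of $\xi$.

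Multiply out $w^*(A+sww^*)^kw$. Each of the $\binom kr$ terms with $r$ factors
$sww^*$ has the form
\[
s^r(w^*A^{j_0}w)(w^*A^{j_1}w)\cdots(w^*A^{j_r}w),
\qquad j_0+\dots+j_r=k-r,
\]
and so is at most $s^rm_{k-r}$. Thus $w^*(A+sww^*)^kw\le w^*(A+sI)^kw$. Divide
by $k!$ and sum over $k$.

For $s\le0$, apply the case just proved to $A+sww^*$ and $-s$.
\end{proof}

From the lemma we obtain a more general estimate of Poisson type.

\begin{Theorem}\label{thm:mgf}
Let $w_1,\dots,w_n$ be i.i.d.\ unit vectors in $\mathbb{C}^D$ with
$\E[w_tw_t^*]=I/D$. Put $T=\sum_tw_tw_t^*$ and $\theta=n/D$. Then
\[
\varphi(s):=\E\Tr e^{sT}\le D\exp\big(\theta(e^s-1)\big)
\qquad\text{for all }s\in\mathbb{R}.
\]
\end{Theorem}

\begin{proof}
Since $\|T\|\le n$, we may differentiate under the expectation, and
$\varphi'(s)=\E\Tr(Te^{sT})=\sum_t\E[w_t^*e^{sT}w_t]$. The $n$ terms are equal
by symmetry. Let $R=T-w_nw_n^*$. For $s\ge0$,
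\begin{equation}\label{eq:chain}
\varphi'(s)=n\,\E[w_n^*e^{sT}w_n]
\le ne^s\,\E[w_n^*e^{sR}w_n]
=\theta e^s\,\E\Tr e^{sR}
\le\theta e^s\varphi(s).
\end{equation}
The first inequality is Lemma~\ref{lem} with $A=sR$. The next equality holds
because $w_n$ is independent of $R$ and $\E[w_nw_n^*]=I/D$. The last
inequality holds because $T-R$ is nonnegative definite, so that, by the
min-max principle, each ordered eigenvalue of $R$ is at most the corresponding
one of $T$. For $s\le0$ both inequalities in \eqref{eq:chain} are reversed.

Therefore $\ln\varphi(s)-\theta(e^s-1)$ is nondecreasing for $s\le0$ and
nonincreasing for $s\ge0$. Its maximum is its value at $0$, which is $\ln D$.
\end{proof}

To deduce Theorem~\ref{thm:fourier}, take $w_t=D^{-1/2}u_{t\cdot}^*$, which is
allowed by \eqref{eq:iso}. Then $B:=T-\theta I=\theta(n^{-1}U^*U-I)$. For
$0\le s\le1$ the exponential series gives
$e^{\pm s}-1\mp s\le(e-2)s^2\le\frac34s^2$. Hence Theorem~\ref{thm:mgf} shows
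that
\[
\E e^{s\|B\|}\le\E\Tr e^{sB}+\E\Tr e^{-sB}\le2De^{3\theta s^2/4}.
\]
Markov's inequality with $s=2\varepsilon/3$ now yields
\[
\Prob(\|B\|\ge\theta\varepsilon)\le
2De^{\theta(3s^2/4-s\varepsilon)}=2De^{-\theta\varepsilon^2/3},
\]
which is the assertion. \qed

\begin{remark}
Lemma~\ref{lem} remains true for $\|w\|_2\le1$: for $w\ne0$, apply it to
$w/\|w\|_2$ and $s\|w\|_2^2$. The same proof therefore covers all i.i.d.\ rows
with $Q=I$ and $\|u_{t\cdot}\|_2^2\le L$, now with $\theta=n/L$. If in the last
step we use $e^{-s}-1+s\le e^s-1-s$ and $s=\ln(1+\varepsilon)$, the bound
becomes
\[
2D\exp\Big(-\frac nL\big((1+\varepsilon)\ln(1+\varepsilon)-\varepsilon\big)\Big).
\]
This is exactly what \cite[Theorem 1]{CDL} obtains from the matrix Chernoff
inequality.
\end{remark}

\subsection{Comparison With Earlier Proofs}\label{sec:comp2}

The proof of Theorem~\ref{thm:GPR} in \cite{GPR} takes from \cite{Ra} an
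expansion of trace moments over set partitions and an estimate for associated
Stirling numbers, and then chooses the order of the moment. We bypass the
intermediate moment bound \cite[Theorem 4.2]{GPR} and do not reprove it.

The idea of bounding eigenvalues through $\E\Tr e^{sT}$ is due to Ahlswede and
Winter \cite{AW}. They estimate this function with the Golden--Thompson
inequality, as does Oliveira \cite{Ol}. The usual proof of that inequality
needs the Lie product formula and an inductive trace inequality for powers of
a product; see \cite[Section 5]{Ol}. Tropp \cite{Tr12} uses Lieb's concavity
theorem instead. His elementary treatment \cite{Tr16} bounds the expected norm
by symmetrization and a matrix Khintchine inequality.

The closest earlier matrix argument we know is \cite[Theorem 4.1]{MJCFT}, from
which we take the plan of bounding the derivative of $\E\Tr e^{sT}$. There the
derivative is estimated by constructing an exchangeable pair, proving a mean
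value trace inequality from the generalized Klein inequality, and bounding a
conditional variance. Here Lemma~\ref{lem} and the line \eqref{eq:chain}
replace these three steps. The earlier methods apply to summands of any rank,
whereas ours needs rank one, which is the case that arises in sampling.

The line \eqref{eq:chain} is a matrix form of the scalar size-bias argument of
Ghosh and Goldstein \cite{GG}, in the version of Arratia and Baxendale
\cite[Proposition 4.1]{AB}. Lemma~\ref{lem} is what lets it pass to matrices.
Estimating the terms of an expanded power one at a time is a classical device
in trace inequalities, and integrating the lemma in $s$ gives the rank-one
case of the Golden--Thompson inequality. The lemma itself may therefore be
known, but we are not aware of an earlier proof of the sampling theorem along
these lines.

\begin{thebibliography}{99}

\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for identification via
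quantum channels. \emph{IEEE Trans. Inform. Theory} 48 (2002), 569--579.

\bibitem{AB} R.~Arratia and P.~Baxendale. Bounded size bias coupling: a Gamma
function bound, and universal Dickman-function behavior. \emph{Probab. Theory
Related Fields} 162 (2015), 411--429. arXiv:1306.0157.

\bibitem{BG} R.~F.~Bass and K.~Gr\"ochenig. Random sampling of multivariate
trigonometric polynomials. \emph{SIAM J. Math. Anal.} 36 (2004), 773--795.

\bibitem{Be} G.~Bennett. Probability inequalities for the sum of independent
random variables. \emph{J. Amer. Statist. Assoc.} 57 (1962), 33--45.

\bibitem{CDL} A.~Cohen, M.~A.~Davenport and D.~Leviatan. On the stability and
accuracy of least squares approximations. \emph{Found. Comput. Math.} 13
(2013), 819--834. Corrected version: arXiv:1111.4422.

\bibitem{GG} S.~Ghosh and L.~Goldstein. Concentration of measures via
size-biased couplings. \emph{Probab. Theory Related Fields} 149 (2011),
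271--278.

\bibitem{GPR} K.~Gr\"ochenig, B.~M.~P\"otscher and H.~Rauhut. Learning
trigonometric polynomials from random samples and exponential inequalities for
eigenvalues of random matrices. arXiv:math/0701781 (2007), version of
January 29, 2010.

\bibitem{MJCFT} L.~Mackey, M.~I.~Jordan, R.~Y.~Chen, B.~Farrell and
J.~A.~Tropp. Matrix concentration inequalities via the method of exchangeable
pairs. \emph{Ann. Probab.} 42 (2014), 906--945.

\bibitem{Ol} R.~I.~Oliveira. Sums of random Hermitian matrices and an
inequality by Rudelson. \emph{Electron. Commun. Probab.} 15 (2010), 203--212.
arXiv:1004.3821.

\bibitem{PS} I.~F.~Pinelis and A.~I.~Sakhanenko. Remarks on inequalities for
large deviation probabilities. \emph{Theory Probab. Appl.} 30 (1986),
143--148.

\bibitem{Ra} H.~Rauhut. Random sampling of sparse trigonometric polynomials.
\emph{Appl. Comput. Harmon. Anal.} 22 (2007), 16--42.

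\bibitem{Ru} M.~Rudelson. Random vectors in the isotropic position.
\emph{J. Funct. Anal.} 164 (1999), 60--72.

\bibitem{Tr12} J.~A.~Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.} 12 (2012), 389--434.

\bibitem{Tr16} J.~A.~Tropp. The expected norm of a sum of independent random
matrices: an elementary approach. arXiv:1506.04711 (2015).

\end{thebibliography}

\end{document}
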